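\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,adjustbox}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Excitation Thresholds for Stochastic Regression\\ under Infinite-Variance Noise}
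\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear regression with adaptively generated regressors and martingale difference noise that has a bounded conditional $p$-th moment, $1<p<2$. With more than two moments, Lai and Wei (1982) showed that least squares is consistent once the extreme eigenvalues of the Gram matrix satisfy $\log\lmax=o(\lmin)$. Without a variance, existing guarantees for general designs require excitation that is polynomial in the sample size. We find the threshold that replaces the Lai--Wei condition. Let $q=p/(p-1)$ and $\Lambda_n=\min_{\|v\|_2=1}\sum_{t\le n}|\ip{X_t}{v}|^q$. We give a one-pass estimator that is strongly consistent whenever
\[
(\log\lmax/\log\log\lmax)^{1/(p-1)}=o(\Lambda_n).
\]
Its finite-sample error is minimax optimal up to a constant, including the iterated logarithm. The threshold is sharp for convergence in probability, and sharp up to a power of $\log\log\log\lmax$ for almost sure convergence. For bounded regressors, we show that the sharp condition is instead $\log\lmax=o(\Lambda_n)$.
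\end{abstract}

\section{Introduction}\label{sec:intro}
Stochastic regression is the estimation problem behind linear bandits, system identification and adaptive control. In round $t$, the learner observes a regressor $X_t\in\R^d$ and a response $Y_t=\ip{X_t}{\theta^*}+\eta_t$. The regressor may depend on everything that happened before, and the goal is to recover $\theta^*$. Write $\lmin$ and $\lmax$ for the extreme eigenvalues of $\sum_{t\le n}X_tX_t^\top$. For noise with more than two conditional moments, \citet{laiwei} proved that least squares converges almost surely if
\begin{equation}\label{eq:lw}
\lmin\to\infty\qquad\text{and}\qquad \log\lmax=o(\lmin).
\end{equation}
Thus, when the regressors grow polynomially, little more than logarithmic excitation is needed, whatever feedback produced the data.

Noise with infinite variance raises two difficulties. \textbf{First, eigenvalues no longer measure information.} Many small regressors can make $\lmin$ diverge while their effect on the mean is carried by outliers that are never observed. \textbf{Second, feedback can exploit a single outlier.} A response in a poorly explored direction cannot be checked against earlier data. After an outlier occurs there, later regressors can turn it into the main evidence about one coordinate of $\theta^*$.

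The known guarantees for general designs under a $p$-th moment, $1<p<2$, need $\lmin$ to be of order at least $n^{2/p-1}$ \citep{chen,huang,wang,tani}. To our knowledge, no counterpart of \eqref{eq:lw} is known in this regime. We determine how excitation should be measured and how much of it is needed. Our results are the following.
\begin{itemize}
\item We give a one-pass estimator (Algorithm~\ref{alg}) whose only input is $p$. If the log-determinant of the regularized Gram matrix is at most $\kappa$, its error is
\[
\mathcal{O}\Bigl(\Lambda_n^{-1/q}\bigl(\kappa/(\delta\log\kappa)\bigr)^{1/p}\Bigr)
\]
with probability $1-\delta$ (Theorem~\ref{thm:upper}). The regressors may be unbounded, and the sample size does not appear explicitly. This yields weak and strong consistency (Corollaries~\ref{cor:weak} and~\ref{cor:strong}).
\item We prove a matching lower bound for every estimator, even when the noise is independent and symmetric with a known law (Theorem~\ref{thm:lower}). The same construction gives models at the threshold in which consistent estimation is impossible (Theorem~\ref{thm:incons}).
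\item For bounded regressors, we show that $\log\lmax=o(\Lambda_n)$ suffices and that $o$ cannot be replaced by $\mathcal{O}$ (Theorem~\ref{thm:bounded}). So the two cases have different thresholds for every $p\in(1,2)$.
\end{itemize}

Sections~\ref{sec:related} and~\ref{sec:setting} cover earlier work and the model. Section~\ref{sec:method} contains the estimator and all main statements, and Section~\ref{sec:sketch} explains the arguments. Complete proofs are in the appendices.

\section{Related Work}\label{sec:related}
Table~\ref{tab} compares the closest results by their noise assumption and by the excitation that their guarantees require. Further background is in Appendix~\ref{app:related}.

\begin{table}[ht]
\centering
\begin{adjustbox}{width=\textwidth}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c|c|c}
\hline
Paper & Moment & Regressors & One pass & Excitation required\\ \hline
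\citet{laiwei} & $p>2$ & adaptive & Yes & $\lmin\gg\log\lmax$\\ \hline
\citet{chen} & $p<2$, i.i.d. & deterministic & Yes & $\lmin\gtrsim n^{2/p-1}$\\ \hline
\citet{huang} & $1<p\le2$ & adaptive, bounded & No & $\lmin\gtrsim n^{2/p-1}$\\ \hline
\citet{wang,tani} & $1<p\le2$ & adaptive, bounded & Yes & $\lmin\gtrsim n^{2/p-1}$\\ \hline
Corollary~\ref{cor:strong} & $1<p<2$ & adaptive & Yes & $\Lambda_n\gg(\log\lmax/\log\log\lmax)^{1/(p-1)}$\\ \hline
Theorem~\ref{thm:bounded} & $1<p<2$ & adaptive, bounded & No & $\Lambda_n\gg\log\lmax$\\ \hline
\end{tabular}
\end{adjustbox}
\caption{Conditions for consistency in fixed dimension. Here $\gg$ means that the ratio diverges, and $\gtrsim$ ignores logarithmic factors.}
\label{tab}
\end{table}

\citet{laiwei} analyze least squares through a recursion for the error in the norm of the Gram matrix. They also show by example that least squares can fail when $\log\lmax$ and $\lmin$ have the same order. We use a weighted form of their recursion. Without weights, its increments need not be integrable when $p<2$.

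\citet{huang}, building on \citet{lisun}, use Huber regression with a threshold that increases as the leverage of the regressor decreases. \citet{wang} obtain a one-pass version. \citet{tani} make it robust to corruption through a leverage-dependent scale of the kind used by \citet{he}. We take from this line of work the use of leverage to set both the weight and the threshold of a one-pass update. These papers obtain a confidence radius of order $\sqrt d\,n^{1/p-1/2}$, up to logarithms, in a down-weighted Gram norm. By H\"older's inequality, $\lmin\le n^{2/p-1}\Lambda_n^{2/q}$, so their excitation condition implies ours up to logarithms. The converse fails by a polynomial factor (Proposition~\ref{prop:fixed}).

For Gaussian noise, \citet{khamaru} and \citet{lattimore} prove that adaptive designs force a loss relative to fixed designs. As in those works and in the example of Lai and Wei, our lower bounds couple a weakly excited coordinate to strongly excited ones. The loss in Theorem~\ref{thm:lower} comes from one undetectable outlier and has a different order.

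\section{Problem Setting and Challenges}\label{sec:setting}
\subsection{Problem Setting}
\textbf{Notation.} We fix $p\in(1,2)$ and $q=p/(p-1)>2$, so that $pq=p+q$ and $q/p=q-1=1/(p-1)$. We write $\|v\|_A=\sqrt{v^\top Av}$ and $g(x)=x/\log x$, which is increasing for $x\ge3$. The letter $C$ denotes constants that depend only on $p$ and on the moment bound $\nu$ below.

Let $(\F_t)_{t\ge0}$ be a filtration and let $\theta^*\in\R^d$ be fixed. The learner observes pairs $(X_t,Y_t)$ with
\[
Y_t=\ip{X_t}{\theta^*}+\eta_t,\qquad t=1,2,\dots
\]

\begin{assumption}\label{ass}
The regressor $X_t$ is $\F_{t-1}$-measurable and the noise $\eta_t$ is $\F_t$-measurable. For a constant $\nu\ge1$,
\[
\E[\eta_t\mid\F_{t-1}]=0,\qquad \E[|\eta_t|^p\mid\F_{t-1}]\le\nu^p .
\]
\end{assumption}

A \emph{model} is a parameter $\theta^*$ together with such a process, and Assumption~\ref{ass} is in force throughout. As in \citet{laiwei}, the mechanism that generates the regressors is unknown. It may depend on $\theta^*$ and on past noise, as it does in a feedback system.

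\begin{definition}[Excitation and log-determinant]
Let $\Sigma_n=\sum_{t\le n}X_tX_t^\top$, and set
\[
\|v\|_{n,q}=\Bigl(\sum_{t\le n}|\ip{X_t}{v}|^q\Bigr)^{1/q},\qquad
\Lambda_n=\min_{\|v\|_2=1}\|v\|_{n,q}^q,\qquad
\kappa_n=3+\log\det(I+\Sigma_n).
\]
\end{definition}

Note that $\Lambda_n^{1/q}\|v\|_2\le\|v\|_{n,q}$ and that $\kappa_n$ is $\F_{n-1}$-measurable. In fixed dimension, $\kappa_n$ has the order of $\log\lmax(\Sigma_n)$ as the latter diverges.

\subsection{Limitations of Existing Work}
Deterministic designs already show that both the eigenvalue condition and least squares have to be replaced.

\begin{proposition}\label{prop:fixed}
Let the regressors be deterministic and let $\nu\ge2$.
\begin{enumerate}
\item[(a)] An estimator that converges in probability in every model with these regressors exists if and only if $\Lambda_n\to\infty$. When $\Lambda_n>0$, each coordinate can be estimated with $L^p$ error at most $2\nu\Lambda_n^{-1/q}$.
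\item[(b)] There is a model with $d=1$, $|X_t|\le1$, $\Sigma_n=\Theta(n^{2/p-1})$ and $\Lambda_n=\Omega(n^{2/p-1}/\log n)$ in which least squares does not converge in probability to $\theta^*$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:fixed}. For example, $X_t=t^{-1/2}$ satisfies \eqref{eq:lw}, yet by (a) it admits no consistent estimator. Part (a) also gives the baseline rate $\Lambda_n^{-1/q}$. Its estimator chooses weights after seeing the whole design, which breaks the martingale structure when the design is adaptive. The question is how much must be lost relative to this baseline.

\section{Method}\label{sec:method}
\subsection{Our estimator}
The estimator combines a robust filter with least squares on a few flagged rounds.

The filter is recursive weighted least squares. Given its state $(\hat\theta_{t-1},V_{t-1})$, define the leverage, the residual, a threshold and a weight by
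\begin{equation}\label{eq:weights}
\begin{aligned}
s_t&=\|X_t\|_{V_{t-1}^{-1}},& e_t&=Y_t-\ip{X_t}{\hat\theta_{t-1}},\\
\tau_t&=\max\{s_t,\,s_t^{1-q}\},\qquad& \omega_t&=\max\{\tau_t,\,|e_t|\}^{p-2}.
\end{aligned}
\end{equation}
We always have $\tau_t\ge1$ and $\omega_t\le1$. The update is
\begin{equation}\label{eq:update}
V_t=V_{t-1}+\omega_tX_tX_t^\top,\qquad
\hat\theta_t=\hat\theta_{t-1}+\omega_te_tV_t^{-1}X_t .
\end{equation}

\begin{remark}
If $s_t\le1$ and $|e_t|\le\tau_t$, then $\omega_t=s_t^{q-2}$. This is the reweighting associated with $\ell_q$ Lewis weights \citep{cohenpeng}, computed online as in \citet{woodruff}. If $|e_t|>\tau_t$, then $\omega_t=|e_t|^{p-2}$ is the weight of iteratively reweighted least squares for the $\ell_p$ loss. The branch $\tau_t=s_t$ limits the trust placed in a response that earlier data cannot check.
\end{remark}

Let $\Phi_n=\|\hat\theta_n-\theta^*\|_{V_n}^2$ and $Q_n=\sum_{t\le n}|e_t/\tau_t|^p$. Our key lemma says that $\Phi_n$ has the same order as it would for least squares with finite variance.

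\begin{lemma}\label{lem:key}
Let $\kappa\ge\max\{3,\|\theta^*\|_2^2\}$ and $T=\sup\{n\ge0:\kappa_n\le\kappa\}$, possibly infinite. Then $\E Q_T\le C\kappa$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Phi_n+Q_n\le C\kappa/\delta\qquad\text{for all } n\le T .
\]
\end{lemma}

The filter gives too little weight to rounds of very large leverage. We flag these rounds, store their unweighted statistics, and merge them with the filter when an estimate is requested. This uses the two positive exponents
\begin{equation}\label{eq:exponents}
\gamma=\frac{(2-p)^2}{4p},\qquad
\alpha=\gamma+\frac{2-p}{2q}=\frac1p-\frac12-\gamma .
\end{equation}
Algorithm~\ref{alg} stores $\mathcal{O}(d^2)$ numbers. An update costs $\mathcal{O}(d^2)$ operations and an output costs $\mathcal{O}(d^3)$.

\begin{algorithm}[ht]
\caption{Leverage-reweighted least squares}\label{alg}
\begin{algorithmic}[1]
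\State \textbf{Input:} $p\in(1,2)$.
\State Set $V_0=I$, $\hat\theta_0=0$, $W_0=0$, $f_0=0$ and $N_0=Q_0=0$.
\For{$t=1,2,\dots$}
\State Carry over all variables from round $t-1$.
\If{$X_t\ne0$}
\State Compute \eqref{eq:weights}, apply \eqref{eq:update}, and set $Q_t=Q_{t-1}+|e_t/\tau_t|^p$.
\If{$s_t>(N_{t-1}+2)^\gamma$} \Comment{round $t$ is flagged}
\State $N_t=N_{t-1}+1$, \ $W_t=W_{t-1}+X_tX_t^\top$, \ $f_t=f_{t-1}+Y_tX_t$.
\EndIf
\EndIf
\State Set $A_t=2+N_t+Q_t$ and $\beta_t=A_t^{-2\alpha}$.
\State Output $\tilde\theta_t=(V_t+\beta_tW_t)^{-1}(V_t\hat\theta_t+\beta_tf_t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Error guarantee}
\begin{theorem}\label{thm:upper}
For every $\kappa\ge\max\{3,\|\theta^*\|_2^2\}$ and $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For all $n\ge1$ with $\kappa_n\le\kappa$,
\[
\Lambda_n^{1/q}\|\tilde\theta_n-\theta^*\|_2\le\|\tilde\theta_n-\theta^*\|_{n,q}
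\le C\Bigl(\frac{\kappa}{\delta\log\kappa}\Bigr)^{1/p}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:upper}. The algorithm does not use $\kappa$, $\delta$ or $\nu$, and $C$ does not depend on $d$.

\begin{corollary}\label{cor:weak}
Let $\bar\kappa_n\ge3$ be deterministic with $\Pp(\kappa_n\le\bar\kappa_n)\to1$. If $g(\bar\kappa_n)^{1/(p-1)}/\Lambda_n\to0$ in probability, then $\tilde\theta_n\to\theta^*$ in probability.
\end{corollary}
\begin{proof}
Since $\Lambda_n\le\lmax(\Sigma_n)^{q/2}$, the hypotheses force $\bar\kappa_n\to\infty$. Apply Theorem~\ref{thm:upper} with $\kappa=\bar\kappa_n$ and any fixed $\delta$.
\end{proof}

For almost sure convergence, we average the outputs on a slow clock. Let $T_1=1$ and $T_{i+1}=\inf\{n:g(\kappa_n)>2g(\kappa_{T_i})\}$. Epoch $i$ consists of the rounds $T_i\le t<T_{i+1}$. Let $\bar\theta_n$ be the mean of $\tilde\theta_{T_{i+1}-1}$ over all $i$ with $T_{i+1}\le n$, or zero if there is no such $i$. This running mean needs $\mathcal{O}(d)$ extra memory.

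\begin{corollary}\label{cor:strong}
We have $\bar\theta_n\to\theta^*$ almost surely on the event
\begin{equation}\label{eq:cond}
(\kappa_n/\log\kappa_n)^{1/(p-1)}=o(\Lambda_n).
\end{equation}
\end{corollary}
The proof is in Appendix~\ref{app:strong}. In particular, polylogarithmic excitation suffices whenever the regressors grow at most polynomially.

\subsection{Lower bounds}
The next theorem matches Theorem~\ref{thm:upper} in $\kappa$ and $\delta$, uniformly over the dimension in the stated range.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, let $\kappa\ge3$ satisfy $g(\kappa)\ge20d$, and let $1/\kappa\le\delta\le1/32$. There are an $n$ and a family of models with $\nu=2$, $\|\theta^*\|_2^2\le d$ and $\kappa_n\le\kappa$ surely, with the following property. For every estimator $\check\theta_n$, some model in the family satisfies
\[
\Pp\Bigl(\Lambda_n^{1/q}\|\check\theta_n-\theta^*\|_2\ge\frac1{3840}\Bigl(\frac{\kappa}{\delta\log\kappa}\Bigr)^{1/p}\Bigr)\ge2\delta .
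\]
The noise variables are independent and symmetric, and their laws are the same in all these models.
\end{theorem}

\begin{theorem}\label{thm:incons}
For each of the properties below, there is a family of models with $d=2$ and $\nu=2$ that all have the property, such that no estimator converges in probability to $\theta^*$ in every model of the family.
\begin{enumerate}
\item[(a)] For a deterministic sequence $\bar\kappa_n\ge\kappa_n$, the ratio $g(\bar\kappa_n)^{1/(p-1)}/\Lambda_n$ is bounded in probability as $n\to\infty$.
\item[(b)] Almost surely, $g(\kappa_n)^{1/(p-1)}/\Lambda_n=\mathcal{O}\bigl((\log\log\kappa_n)^{q-2}\bigr)$.
\end{enumerate}
\end{theorem}
Both theorems are proved in Appendix~\ref{app:lower}.

\begin{remark}
Part (a) shows that Corollary~\ref{cor:weak} is sharp. Part (b) shows that \eqref{eq:cond} is sharp up to the factor $(\log\log\log\lmax)^{q-2}$, a gap that we do not close. The regressors in these models are unbounded. Their growth in $n$ can be made arbitrarily slow by inserting rounds with $X_t=0$.
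\end{remark}

\subsection{Bounded regressors}
Under the boundedness assumptions that are usual in linear bandits, the threshold is lower.

\begin{theorem}\label{thm:bounded}
Consider models with $\|X_t\|_2\le1$ and $\|\theta^*\|_2\le1$.
\begin{enumerate}
\item[(a)] There is an estimator $\theta^\circ_n$, depending on $p$ and $\nu$, such that for every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $n$,
\[
\|\theta_n^\circ-\theta^*\|_{n,q}^q\le C\bigl(d\log(e+\lmax(\Sigma_n))+\log(1/\delta)\bigr).
\]
Hence $\theta_n^\circ\to\theta^*$ almost surely on the event $\kappa_n=o(\Lambda_n)$.
\item[(b)] For every $\varepsilon>0$, there is a family of such models with $d=2$, $\nu=2$ and $\limsup_n\kappa_n/\Lambda_n\le\varepsilon$ almost surely, such that no estimator converges in probability to $\theta^*$ in every model of the family.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:bounded}. The estimator in (a) searches over a net and is not one-pass.

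\section{Proof Sketch}\label{sec:sketch}
Let $\mathcal{I}_n$ be the set of rounds flagged up to time $n$. The upper bound rests on a deterministic decomposition (Lemma~\ref{lem:decomp}):
\[
\tfrac12\|\tilde\theta_n-\theta^*\|_{n,q}\le
\underbrace{A_n^{\alpha}\sqrt{\Phi_n}}_{\text{filter term}}
+\underbrace{\Bigl(\sum_{t\in\mathcal{I}_n}|\eta_t|^p\Bigr)^{1/p}}_{\text{flagged term}} .
\]

\paragraph{Filter term.}
With the weights \eqref{eq:weights}, the expected increase of $\Phi_t+Q_t/8$ is at most a constant times the expected increase of $\log\det V_t$. This holds however large the current prediction error is, so no preliminary confidence set is needed. Thus $\Phi_n$ and $Q_n$ are of order $\kappa$. The sum $Q_n$ records how heavily observations were down-weighted. On unflagged rounds, it lets us pass from the $V_n$-norm to $\|\cdot\|_{n,q}$ at the cost $A_n^\alpha$. The filter term is then of order $\kappa^{1/p-\gamma}$, which is negligible.

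\paragraph{Flagged term.}
The $j$-th flagged round either adds order $\log j$ to $\log\det V_t$ or adds a power of $j$ to $Q_t$. So only $\mathcal{O}(\kappa/\log\kappa)$ rounds are flagged in expectation. Flagging is decided before the response is seen, so the flagged term is of order $(\kappa/\log\kappa)^{1/p}$.

\paragraph{Lower bound.}
The hard design measures a nuisance coordinate at scales that grow by a power of $\kappa$ per round. A log-determinant budget $\kappa$ pays for about $N=\kappa/\log\kappa$ such rounds. With probability of order $\delta$, one of them has an outlier of size $S\approx(N/\delta)^{1/p}$. All later regressors are then tilted slightly toward the target coordinate, by exactly the amount that absorbs the outlier. The tilt creates excitation of order $S^q$ but reveals almost nothing about the sign of that coordinate.

\section{Conclusion}
We have identified the counterpart of the Lai--Wei condition for noise with a conditional moment of order $p\in(1,2)$. Excitation must be measured in $\ell_q$. It must diverge for deterministic designs, outgrow $\log\lmax$ for bounded adaptive designs, and outgrow $(\log\lmax/\log\log\lmax)^{1/(p-1)}$ to guarantee consistency in general. A one-pass estimator attains the minimax error in the general case.

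Two questions remain open. One is the triple-logarithmic factor in the almost sure threshold. The other is whether a one-pass estimator can attain the lower threshold for bounded regressors.

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{ay} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Birg\'e(2006)]{birge} L.~Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42, 2006.
\bibitem[Bubeck et~al.(2013)]{bubeck} S.~Bubeck, N.~Cesa-Bianchi and G.~Lugosi. Bandits with heavy tail. \emph{IEEE Trans. Inform. Theory}, 59, 2013.
\bibitem[Catoni(2012)]{catoni} O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 48, 2012.
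\bibitem[Chatterji(1969)]{chatterji} S.~D. Chatterji. An $L^p$-convergence theorem. \emph{Ann. Math. Statist.}, 40, 1969.
\bibitem[Chen(1995)]{chen} X.~Chen. Consistency of LS estimates of multiple regression under a lower order moment condition. \emph{Science in China, Series A}, 38, 1995.
\bibitem[Cohen and Peng(2015)]{cohenpeng} M.~B. Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. \emph{STOC}, 2015.
\bibitem[Davis et~al.(1992)]{davis} R.~A. Davis, K.~Knight and J.~Liu. M-estimation for autoregressions with infinite variance. \emph{Stochastic Process. Appl.}, 40, 1992.
\bibitem[Hall and Heyde(1980)]{hall} P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem[Hannan and Kanter(1977)]{hannan} E.~J. Hannan and M.~Kanter. Autoregressive processes with infinite variance. \emph{J. Appl. Probab.}, 14, 1977.
\bibitem[He et~al.(2022)]{he} J.~He, D.~Zhou, T.~Zhang and Q.~Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. \emph{NeurIPS}, 2022.
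\bibitem[Huang et~al.(2023)]{huang} J.~Huang, H.~Zhong, L.~Wang and L.~F. Yang. Tackling heavy-tailed rewards in reinforcement learning with function approximation: minimax optimal and instance-dependent regret bounds. \emph{NeurIPS}, 2023.
\bibitem[Kakutani(1948)]{kakutani} S.~Kakutani. On equivalence of infinite product measures. \emph{Ann. of Math.}, 49, 1948.
\bibitem[Khamaru et~al.(2021)]{khamaru} K.~Khamaru, Y.~Deshpande, T.~Lattimore, L.~Mackey and M.~J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.
\bibitem[Kim and Lavaei(2026)]{kim} J.~Kim and J.~Lavaei. Huber-based robust system identification with near-optimal guarantees across independent and adversarial regimes. arXiv:2603.27586, 2026.
\bibitem[Lai et~al.(1979)]{lrw} T.~L. Lai, H.~Robbins and C.~Z. Wei. Strong consistency of least squares estimates in multiple regression II. \emph{J. Multivariate Anal.}, 9, 1979.
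\bibitem[Lai and Wei(1982)]{laiwei} T.~L. Lai and C.~Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.}, 10, 1982.
\bibitem[Lattimore(2023)]{lattimore} T.~Lattimore. A lower bound for linear and kernel regression with adaptive covariates. \emph{COLT}, 2023.
\bibitem[Li and Sun(2023)]{lisun} X.~Li and Q.~Sun. Variance-aware robust reinforcement learning with linear function approximation under heavy-tailed rewards. arXiv:2303.05606, 2023.
\bibitem[Ling(2005)]{ling} S.~Ling. Self-weighted least absolute deviation estimation for infinite variance autoregressive models. \emph{J. R. Stat. Soc. B}, 67, 2005.
\bibitem[Simchowitz et~al.(2018)]{simchowitz} M.~Simchowitz, H.~Mania, S.~Tu, M.~I. Jordan and B.~Recht. Learning without mixing: towards a sharp analysis of linear system identification. \emph{COLT}, 2018.
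\bibitem[Tajdini et~al.(2025)]{tajdini} A.~Tajdini, J.~Scarlett and K.~Jamieson. Improved regret bounds for linear bandits with heavy-tailed rewards. \emph{NeurIPS}, 2025.
\bibitem[Tani and Futami(2026)]{tani} N.~Tani and F.~Futami. Robust and computationally efficient linear contextual bandits under adversarial corruption and heavy-tailed noise. arXiv:2603.15596, 2026.
\bibitem[von Bahr and Esseen(1965)]{vbe} B.~von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.}, 36, 1965.
\bibitem[Wang et~al.(2025)]{wang} J.~Wang, Y.-J. Zhang, P.~Zhao and Z.-H. Zhou. Heavy-tailed linear bandits: Huber regression with one-pass update. \emph{ICML}, 2025.
\bibitem[Woodruff and Yasuda(2023)]{woodruff} D.~P. Woodruff and T.~Yasuda. Online Lewis weight sampling. \emph{SODA}, 2023.
\end{thebibliography}

\appendix
\section{Additional Related Work}\label{app:related}
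\paragraph{Light-tailed noise.}
For deterministic designs and noise with bounded variance, $\lmin\to\infty$ gives strong consistency of least squares \citep{lrw}. The self-normalized bound of \citet{ay} is a finite-sample counterpart of \eqref{eq:lw} for sub-Gaussian noise.

\paragraph{Dynamical systems.}
Infinite-variance autoregressions have a long history \citep{hannan,davis,ling}. Those results use stationarity and i.i.d.\ innovations. Finite-sample identification from one trajectory is studied by \citet{simchowitz} for least squares, and by \citet{kim} for the Huber estimator under independent noise or attacks. These works concern persistently excited systems, while we ask for the least excitation under arbitrary feedback.

\paragraph{Heavy-tailed bandits.}
The two-point noise laws in Proposition~\ref{prop:fixed}(a) and Theorem~\ref{thm:bounded}(b) are of the type used by \citet{bubeck}. \citet{tajdini} use moment-dependent experimental designs for linear bandits with a fixed action set, where the learner chooses the design in batches.

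\section{Analysis of the Filter}\label{app:filter}
Rounds with $X_t=0$ change nothing and are omitted from all sums. For the other rounds, define
\[
\ell_t=\omega_ts_t^2,\qquad R_t=|e_t/\tau_t|^p,\qquad
\rho_t=\max\{1,|e_t|/\tau_t\},\qquad w_t=\min\{1,s_t^q\}.
\]
Then $\omega_t=(\tau_t\rho_t)^{p-2}$. Since $(1-q)(p-2)+2=q$,
\begin{equation}\label{eq:ell}
\ell_t=\min\{s_t^q,s_t^p\}\,\rho_t^{p-2}\ge w_t/\rho_t .
\end{equation}
The matrix determinant lemma and $\omega_t\le1$ give
\begin{equation}\label{eq:det}
\sum_{t\le n}\log(1+\ell_t)=\log\det V_n\le\kappa_n .
\end{equation}

\subsection{Key Lemma}
\begin{lemma}[Drift inequality]\label{lem:drift}
There is a constant $K=K(p,\nu)$ such that
\[
\E\bigl[\Phi_t-\Phi_{t-1}+R_t/8-K\log(1+\ell_t)\,\big|\,\F_{t-1}\bigr]\le0 .
\]
\end{lemma}
\begin{proof}
We condition on $\F_{t-1}$ and drop the index $t$. Let $m=\ip{X}{\theta^*-\hat\theta_{t-1}}$, so that $e=m+\eta$. Put $\mu=m/\tau$ and $z=\eta/\tau$, so that $R=|\mu+z|^p$. The quantities $s,\tau,w,m,\mu$ are fixed by the conditioning.

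By the Sherman--Morrison formula, $\omega\|X\|_{V_t^{-1}}^2=\ell/(1+\ell)$. Expanding $\Phi_t$ with \eqref{eq:update} gives
\begin{equation}\label{eq:identity}
\Delta:=\Phi_t-\Phi_{t-1}
=\omega(m^2-2me)+\frac{\ell}{1+\ell}\,\omega e^2
=\omega\eta^2-\frac{\omega e^2}{1+\ell}.
\end{equation}
This identity is algebraic, so it is valid although $\omega$ depends on $\eta$.

\paragraph{Step 1: A bound for every leverage.}
If $|e|\ge|\eta|/2$, then $\omega\eta^2\le2|\eta|^p$. Otherwise $|\eta|<2|m|$, and
\[
\omega\eta^2\le\tau^{p-2}(2|m|)^{2-p}|\eta|^p\le2|\mu|^{2-p}|\eta|^p .
\]
Next, $\tau\ge\max\{1,s\}$ implies that both $\omega^{-1}$ and $s^2$ are at most $\tau^2\rho^{2-p}$. Hence
\[
\frac{\omega e^2}{1+\ell}=\frac{e^2}{\omega^{-1}+s^2}\ge\frac{(e/\tau)^2}{2\rho^{2-p}}\ge\frac{R-1}{2}.
\]
Jensen's inequality gives $\E R\ge|\mu|^p$. Therefore
\begin{equation}\label{eq:crude}
\E[\Delta+R/4]\le2\nu^p(1+|\mu|^{2-p})+\tfrac12-\tfrac14|\mu|^p\le K_0 ,
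\end{equation}
where $K_0=K_0(p,\nu)$ is finite because $2-p<p$.

\paragraph{Step 2: A finer bound for small leverage.}
Suppose that $w\le w_0:=1/(140\nu^p)$. Then $s<1$, $\tau^{-p}=w$, $\ell\le w$ and $\E|z|^p\le\nu^pw$. Since $\omega e^2\le|e|^p$, the first form of \eqref{eq:identity} gives
\[
\Delta\le h/w+R,\qquad\text{where } h=-(\mu^2+2\mu z)\rho^{p-2}.
\]
We claim that
\begin{equation}\label{eq:h}
\E h\le-\tfrac14\min\{\mu^2,|\mu|^p\}+32\nu^pw|\mu| .
\end{equation}

First let $|\mu|\le1/2$. If $|z|\le1/2$, then $\rho=1$ and $h=-\mu^2-2\mu z$. If $|z|>1/2$, then
\[
|h+\mu^2+2\mu z|\le|\mu^2+2\mu z|\le3|\mu||z|\le6|\mu||z|^p .
\]
As $\E z=0$, this proves \eqref{eq:h} in the first case.

Now let $|\mu|>1/2$. If $|z|\le|\mu|/4$, then $\mu^2+2\mu z\ge\mu^2/2$ and $\rho\le2|\mu|$, so $h\le-|\mu|^p/4$. If $|z|>|\mu|/4$, then both $h$ and $|\mu|^p/4$ are at most $2|\mu||z|$. Also $|z|>1/8$, so $|z|\le8|z|^p$. In either situation $h\le-|\mu|^p/4+32|\mu||z|^p$, which proves \eqref{eq:h}.

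Combining \eqref{eq:h} with $\E R\le2|\mu|^p+2\nu^pw$, we obtain
\[
\E[\Delta+R/4]\le-\frac{\min\{\mu^2,|\mu|^p\}}{4w}+32\nu^p|\mu|+\tfrac52|\mu|^p+\tfrac52\nu^pw .
\]
For $|\mu|\ge1$, the first three terms have a nonpositive sum because $1/(4w)\ge35\nu^p$. For $|\mu|<1$, their sum is at most $-\mu^2/(4w)+35\nu^p|\mu|\le(35\nu^p)^2w$. Using \eqref{eq:crude} when $w>w_0$, we conclude that for every leverage,
\begin{equation}\label{eq:K1}
\E[\Delta+R/4]\le K_1w
\end{equation}
with a constant $K_1=K_1(p,\nu)\ge1$.

\paragraph{Step 3: Passing to the log-determinant.}
If $\rho\le8K_1$, then \eqref{eq:ell} gives $\log(1+\ell)\ge w/(16K_1)$. If $\rho>8K_1$, then $R=\rho^p\ge8K_1w$. So on every outcome,
\[
K_1w\le16K_1^2\log(1+\ell)+R/8 .
\]
Together with \eqref{eq:K1}, this proves the lemma with $K=16K_1^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}
The event $\{t\le T\}=\{\kappa_t\le\kappa\}$ belongs to $\F_{t-1}$. By Lemma~\ref{lem:drift} and \eqref{eq:det},
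\[
M_n=\Phi_{n\wedge T}+Q_{n\wedge T}/8+K(\kappa-\log\det V_{n\wedge T})
\]
is a supermartingale whose three terms are nonnegative. It starts at $\|\theta^*\|_2^2+K\kappa\le(K+1)\kappa$. Monotone convergence gives $\E Q_T\le8(K+1)\kappa$. Ville's inequality (Lemma~\ref{lem:aux}(a)) gives the second claim with $C=8(K+1)$. \qed

\section{Error Analysis}
\subsection{Two Deterministic Lemmas}
\begin{lemma}[Number of flagged rounds]\label{lem:count}
For every $n$, we have $N_n\le\frac{16}{\gamma}\,g(\kappa_n)+4Q_n^{2/(2+\gamma)}$.
\end{lemma}
\begin{proof}
Let $N=N_n\ge1$ and $B=1+N/2$. The $j$-th flagged round has $s_t>(j+1)^\gamma$, so at least $N/2$ flagged rounds have $s_t>B^\gamma>1$. Consider one of them. If $\rho_t\le\sqrt{s_t}$, then \eqref{eq:ell} gives $\ell_t\ge s_t^p/\rho_t\ge B^{\gamma/2}$. Otherwise $R_t=\rho_t^p\ge B^{\gamma/2}$. One of these cases occurs at least $N/4$ times. By \eqref{eq:det},
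\[
N\log B\le8\kappa_n/\gamma\qquad\text{or}\qquad NB^{\gamma/2}\le4Q_n .
\]
In the first case, either $N\le2\sqrt{\kappa_n}\le2g(\kappa_n)$, or $\log B\ge\frac12\log\kappa_n$ and thus $N\le16g(\kappa_n)/\gamma$. In the second case, $(N/2)^{1+\gamma/2}\le2Q_n$, so $N\le4Q_n^{2/(2+\gamma)}$.
\end{proof}

\begin{lemma}[Error decomposition]\label{lem:decomp}
For every $n\ge1$,
\[
\|\tilde\theta_n-\theta^*\|_{n,q}\le2A_n^\alpha\sqrt{\Phi_n}+2\Bigl(\sum_{t\in\mathcal{I}_n}|\eta_t|^p\Bigr)^{1/p}.
\]
\end{lemma}
\begin{proof}
Write $A=A_n$, $\beta=A^{-2\alpha}$ and $U=V_n+\beta W_n$. We first show that
\begin{equation}\label{eq:dom}
\|v\|_{n,q}\le2A^\alpha\|v\|_U\qquad\text{for all }v\in\R^d .
\end{equation}
Let $\|v\|_U=1$. The flagged rounds satisfy
\[
\sum_{t\in\mathcal{I}_n}|\ip{X_t}{v}|^q\le\|v\|_{W_n}^q\le\beta^{-q/2}=A^{\alpha q}.
\]
For an unflagged round, $|\ip{X_t}{v}|\le s_t\|v\|_{V_{t-1}}\le s_t\le A^\gamma$. Recall from \eqref{eq:exponents} that $\alpha q=\gamma q+1-p/2$. We split the unflagged rounds into two groups.

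If $\rho_t\le\sqrt A$, then \eqref{eq:ell} gives
\[
|\ip{X_t}{v}|^q\le\frac{s_t^q}{\ell_t}\,\omega_t\ip{X_t}{v}^2
=\max\{1,s_t^{q-p}\}\rho_t^{2-p}\,\omega_t\ip{X_t}{v}^2
\le A^{\alpha q}\,\omega_t\ip{X_t}{v}^2 .
\]
These rounds contribute at most $A^{\alpha q}\|v\|_{V_n}^2\le A^{\alpha q}$ in total.

If $\rho_t>\sqrt A$, then $R_t>A^{p/2}$. There are at most $Q_n/A^{p/2}\le A^{1-p/2}$ such rounds, and each contributes at most $A^{\gamma q}$. Their total is again at most $A^{\alpha q}$. Since $3^{1/q}\le2$, this proves \eqref{eq:dom}.

Now let $v=\tilde\theta_n-\theta^*$. By definition,
\[
Uv=V_n(\hat\theta_n-\theta^*)+\beta\sum_{t\in\mathcal{I}_n}\eta_tX_t .
\]
Taking the inner product with $v$ and applying Cauchy--Schwarz gives $\|v\|_U^2\le\Phi_n+\beta\sum_{t\in\mathcal{I}_n}\eta_t^2$. Combine this with \eqref{eq:dom}, and bound the $\ell_2$ norm of the flagged noise by its $\ell_p$ norm.
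\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Let $T$ be as in Lemma~\ref{lem:key}. By that lemma, Lemma~\ref{lem:count} and Jensen's inequality,
\[
\E N_T\le Cg(\kappa)+C\kappa^{2/(2+\gamma)}\le Cg(\kappa).
\]
The event that $t\le T$ and $t$ is flagged belongs to $\F_{t-1}$. Hence $\E\sum_{t\in\mathcal{I}_T}|\eta_t|^p\le\nu^p\,\E N_T$. By Markov's inequality, with probability at least $1-\delta/2$,
\[
\sum_{t\in\mathcal{I}_T}|\eta_t|^p\le Cg(\kappa)/\delta .
\]
By Lemma~\ref{lem:key}, with probability at least $1-\delta/2$, we have $\Phi_n+Q_n\le C\kappa/\delta$ for all $n\le T$. On this event, Lemma~\ref{lem:count} gives $A_n\le C\kappa/\delta$. Since $\alpha+1/2=1/p-\gamma$,
\[
A_n^\alpha\sqrt{\Phi_n}\le C(\kappa/\delta)^{1/p-\gamma}\le C\bigl(g(\kappa)/\delta\bigr)^{1/p}.
\]
Lemma~\ref{lem:decomp} and a union bound complete the proof. \qed

\subsection{Proof of Corollary~\ref{cor:strong}}\label{app:strong}
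Let $\mathcal{E}$ be the event \eqref{eq:cond}. On $\mathcal{E}$, we have $\Lambda_n\to\infty$. Hence $\kappa_n\to\infty$ and every $T_i$ is finite.

\paragraph{Step 1: Almost sure bounds for the filter.}
Apply Lemma~\ref{lem:key} with $\kappa=2^j$ and $\delta=j^{-2}$ for all large $j$. By the Borel--Cantelli lemma, $\Phi_n+Q_n=\mathcal{O}(\kappa_n\log^2\kappa_n)$ almost surely on $\mathcal{E}$. Let $C_1=17/\gamma$. Lemma~\ref{lem:count} then shows that, almost surely on $\mathcal{E}$ and for all large $n$,
\begin{equation}\label{eq:as}
N_n\le C_1g(\kappa_n),\qquad A_n^\alpha\sqrt{\Phi_n}\le g(\kappa_n)^{1/p}.
\end{equation}

\paragraph{Step 2: The flagged noise in one epoch.}
Let $g_i=g(\kappa_{T_i})$ and $B_i=(g_i^{-1}\sum_t|\eta_t|^p)^{1/p}$. The sum runs over the first $\lfloor2C_1g_i\rfloor$ flagged rounds of epoch $i$, or over all of them if there are fewer. Set $B_i=0$ if $T_i=\infty$.

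Because $\kappa_n$ is predictable, each $T_i-1$ is a stopping time. Put $\mathcal{H}_i=\F_{T_{i+1}-1}$. Then $g_i$ is $\mathcal{H}_{i-1}$-measurable and $B_i$ is $\mathcal{H}_i$-measurable. Whether round $t$ enters the sum is determined by $\F_{t-1}$, so
\[
\E[B_i^p\mid\mathcal{H}_{i-1}]\le2C_1\nu^p .
\]
Lemma~\ref{lem:aux}(c), applied to $B_i-\E[B_i\mid\mathcal{H}_{i-1}]$, gives $\sup_kk^{-1}\sum_{i\le k}B_i<\infty$ almost surely.

\paragraph{Step 3: Averaging.}
Let $n_i=T_{i+1}-1$. We have $g_i\le g(\kappa_{n_i})\le2g_i$, and $g_j\le2^{j-i}g_i$ for $j\le i$. By \eqref{eq:as}, the sum defining $B_i$ contains all flagged rounds of epoch $i$ when $i$ is large. So, almost surely on $\mathcal{E}$, Lemma~\ref{lem:decomp} gives a finite random $Z$ such that
\[
\|\tilde\theta_{n_i}-\theta^*\|_2\le\frac{g_i^{1/p}}{\Lambda_{n_i}^{1/q}}\Bigl(Z+2\sum_{j\le i}2^{(j-i)/p}B_j\Bigr)
\]
for all large $i$. The first factor tends to zero by \eqref{eq:cond}. The second is nonnegative and has bounded Ces\`aro means by Step~2. Thus the Ces\`aro means of the errors tend to zero, and $\bar\theta_n\to\theta^*$. \qed

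\section{Lower Bounds}\label{app:lower}
\subsection{The Basic Chain}
Let $\theta^*=(\theta_0,\theta_1)$ with $\theta_0\in\{-1,1\}$. Fix increasing scales $b_t>0$ and sizes $S_t\ge1$. Let $\xi_t$ be symmetric, with $|\xi_t|=S_t$ with probability $S_t^{-p}$ and $\xi_t=0$ otherwise. We call a nonzero $\xi_t$ a \emph{jump}. Let $Z_t\sim N(0,1)$, with all these variables independent, and define
\[
\eta_t=\xi_t+Z_t,\qquad X_t=b_t(\phi_t,1),\qquad
\phi_1=0,\qquad\phi_{t+1}=\phi_t+\theta_0\xi_t/b_t .
\]
Assumption~\ref{ass} holds with $\nu=2$ for the filtration generated by $(\xi_t,Z_t)$. Our choices below ensure $\sum_tS_t/b_t\le1$, so $|\phi_t|\le1$ and $\phi_t$ has a final value or limit $\phi_\infty$.

By symmetry, the law of the sequence $\phi=(\phi_t)$ does not depend on $\theta^*$. It is also independent of $(Z_t)$. Since $\theta_0^2=1$,
\begin{equation}\label{eq:chain}
Y_t=b_t(\theta_1+\theta_0\phi_{t+1})+Z_t
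=b_t(\theta_1+\theta_0\phi_\infty)-\theta_0r_t+Z_t,\qquad r_t=b_t(\phi_\infty-\phi_{t+1}).
\end{equation}
We may reveal all of $\phi$ to the estimator, since it determines the regressors.

Jumps create excitation. For $v=(v_0,v_1)$ and $t<n$,
\[
|\xi_t||v_0|=\bigl|\ip{X_t}{v}-(b_t/b_{t+1})\ip{X_{t+1}}{v}\bigr|\le|\ip{X_t}{v}|+|\ip{X_{t+1}}{v}| .
\]
Minkowski's inequality gives
\begin{equation}\label{eq:excite}
|v_0|\Bigl(\sum_{t<n}|\xi_t|^q\Bigr)^{1/q}\le2\|v\|_{n,q}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}
Set
\[
J=\lfloor g(\kappa)/(20d)\rfloor\ge1,\qquad N=(d-1)J\ge g(\kappa)/80,\qquad S=\bigl(N/(16\delta)\bigr)^{1/p}.
\]
The hypotheses give $1\le S\le\kappa^2$ and $\kappa\ge20d$. Let $\theta^*=(\theta_0,\dots,\theta_{d-1})$. For $i=1,\dots,d-1$ in turn, run an independent chain of $J+1$ rounds on coordinates $0$ and $i$. Each chain uses $b_t=\kappa^{4t}$ and $S_t=S$ for $t\le J$, and has $\xi_{J+1}=0$. Thus $n=(d-1)(J+1)$.

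We have $1+\operatorname{tr}\Sigma_n\le4d\kappa^{8J+8}\le\kappa^{8J+9}$. Therefore
\[
\kappa_n\le3+d(8J+9)\log\kappa\le20dJ\log\kappa\le\kappa .
\]

Let $\mathcal{A}$ be the event that exactly one jump occurs in all chains together. Since $NS^{-p}=16\delta\le1/2$, we have $\Pp(\mathcal{A})\ge16\delta(1-16\delta)\ge8\delta$. On $\mathcal{A}$, inequality \eqref{eq:excite} gives $|v_0|\le2\|v\|_{n,q}/S$. The first round of chain $i$ gives $|v_i|\le\kappa^{-4}\|v\|_{n,q}$. As $\sqrt d\,\kappa^{-4}\le1/S$, it follows that
\[
\Lambda_n^{1/q}\ge S/3\qquad\text{on }\mathcal{A}.
\]

Draw $\theta_0$ uniformly from $\{-1,1\}$ and the other coordinates uniformly from $[-1,1]$, independently. Condition on the sequences $\phi$ of all chains, on an outcome in $\mathcal{A}$. This does not change the prior. Chains without a jump carry no information about $\theta_0$.

Suppose that the jump occurs at step $k$ of chain $i$. In that chain, $|\phi_\infty|\le\kappa^{-2}$. Also $r_t=0$ for $t\ge k$ and $|r_t|=S\kappa^{-4(k-t)}$ for $t<k$, so $\|r\|_2\le2\kappa^{-2}$. The laws of $\theta_i+\phi_\infty$ and $\theta_i-\phi_\infty$ are at total variation distance $|\phi_\infty|$. By \eqref{eq:chain} and Lemma~\ref{lem:aux}(d), the conditional laws of the responses under the two signs of $\theta_0$ are at distance at most $3\kappa^{-2}\le1/2$.

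Every estimator therefore gets the sign of $\theta_0$ wrong with conditional probability at least $1/4$, and then $\|\check\theta_n-\theta^*\|_2\ge1$. Averaged over the prior, with probability at least $2\delta$,
\[
\Lambda_n^{1/q}\|\check\theta_n-\theta^*\|_2\ge\frac S3\ge\frac13\Bigl(\frac{g(\kappa)}{1280\,\delta}\Bigr)^{1/p}\ge\frac1{3840}\Bigl(\frac{g(\kappa)}{\delta}\Bigr)^{1/p}.
\]
The same then holds for some fixed $\theta^*\in[-1,1]^d$. \qed

\subsection{Proof of Theorem~\ref{thm:incons}}
Use one infinite chain with $b_t=((t+1)!)^3$ and sizes $1\le S_t\le t$ to be chosen. The family is indexed by $\theta^*\in\{-1,1\}\times\R$.

\paragraph{No consistent estimator exists.}
We have $|r_t|\le b_t\sum_{j>t}j/b_j\le2/t^2$, so $r\in\ell_2$. Draw $\theta_1\sim N(0,1)$. Given $\phi$, the laws of $\theta_1\pm\phi_\infty$ are equivalent. So are the laws of $(Z_t\mp r_t)_{t\ge1}$, by Lemma~\ref{lem:aux}(d). By \eqref{eq:chain}, the two mixture laws of the whole data sequence, for $\theta_0=1$ and $\theta_0=-1$, are equivalent.

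Suppose that an estimator were consistent in every model. By dominated convergence, its first coordinate would converge in probability to $1$ under one mixture and to $-1$ under the other. This is impossible for equivalent laws.

\paragraph{Growth and excitation.}
We have $b_n^2\le\operatorname{tr}\Sigma_n\le4b_n^2$. So, for large $n$, $\kappa_n$ lies between two constant multiples of $n\log n$. Both $g(\kappa_n)$ and $g(\bar\kappa_n)$ have order $n$, where $\bar\kappa_n=3+2\log(1+4b_n^2)\ge\kappa_n$.

Round $n$ gives $|v_1|\le|v_0|+\|v\|_{n,q}/b_n$. Also $(\sum_{t<n}|\xi_t|^q)^{1/q}\le n^2\le b_n$. Combining these with \eqref{eq:excite} yields
\[
\Lambda_n\ge5^{-q}\sum_{t<n}|\xi_t|^q .
\]

For (a), take $S_t^p=t$. For $1\le k<n$, the probability of no jump in $k<t<n$ is $\prod_{k<t<n}(1-1/t)=k/(n-1)$. If such a jump occurs, then $\Lambda_n\ge5^{-q}k^{q-1}$. Taking $k$ to be a small fixed fraction of $n$ shows that $n^{q-1}/\Lambda_n$ is bounded in probability as $n\to\infty$.

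For (b), take $S_t^p=\max\{1,t/(32\log\log t)\}$ for $t\ge16$, and $S_t=1$ otherwise. For large $k$, the expected number of jumps in $(2^k,2^{k+1}]$ is at least $16\log(k\log2)$. By the Chernoff bound, the probability of at most half that many is at most $(k\log2)^{-2}$, which is summable. Using the last complete dyadic block before $n$, we obtain, almost surely,
\[
\Lambda_n=\Omega\bigl(\log\log n\cdot(n/\log\log n)^{q-1}\bigr)=\Omega\bigl(n^{q-1}/(\log\log n)^{q-2}\bigr).
\]
Since $\log\log\kappa_n\sim\log\log n$, this proves (b). \qed

\section{Bounded and Deterministic Regressors}
\subsection{Proof of Theorem~\ref{thm:bounded}}\label{app:bounded}
\paragraph{Part (a).}
We combine the tournament construction of \citet{birge} with an exponential inequality in the style of \citet{catoni}. Let $\psi(x)=\max\{-1,\min\{x,1\}\}$. Checking the ranges $|x|\le1$, $x>1$ and $x<-1$ gives
\begin{equation}\label{eq:psi}
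e^{-\psi(x)}\le1-x+|x|^p,
\end{equation}
an inequality also used by \citet{huang,wang,tani}. Let $M=\nu+2$ and $c=(4M^p)^{-1/(p-1)}$.

For each $j\ge1$, fix an $e^{-j}$-net $\mathcal{G}_j$ of the unit ball, contained in the ball, with $|\mathcal{G}_j|\le(3e^j)^d$. For $u,u'\in\mathcal{G}_j$, define
\[
a_t=c\,\operatorname{sign}\ip{X_t}{u-u'}\,|\ip{X_t}{u-u'}|^{q-1},\qquad
L_n(u,u')=\sum_{t\le n}\psi\Bigl(a_t\bigl(Y_t-\tfrac12\ip{X_t}{u+u'}\bigr)\Bigr).
\]
Say that $u$ \emph{beats} $u'$ if $L_n(u,u')\ge0$. Since $L_n$ is antisymmetric, one point of each pair beats the other. Let $\operatorname{rad}(u)=\max\{\|u-u'\|_{n,q}:u'\text{ beats }u\}$. The estimator $\theta_n^\circ$ minimizes $\operatorname{rad}$ over $\mathcal{G}_{j_n}$, where $j_n=\lceil\log(e+\lmax(\Sigma_n))\rceil$.

Let $u_j\in\mathcal{G}_j$ be nearest to $\theta^*$, and put $x_j=\log|\mathcal{G}_j|+j+\log(1/\delta)$. The conditional $p$-th moment of $Y_t-\frac12\ip{X_t}{u_j+u'}$ is at most $M^p$. By \eqref{eq:psi},
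\[
\exp\Bigl(-L_n(u_j,u')+\sum_{t\le n}a_t\ip{X_t}{\theta^*-\tfrac12(u_j+u')}-M^p\sum_{t\le n}|a_t|^p\Bigr)
\]
is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$, it stays below $e^{x_j}$ for all $n$, $j$ and $u'\in\mathcal{G}_j$.

Work on this event, take $j=j_n$, and let $D=\|u_j-u'\|_{n,q}$. We have $\|u_j-\theta^*\|_{n,q}\le e^{-j}\sqrt{\lmax(\Sigma_n)}\le1$ and $\sum_t|a_t|^p=c^pD^q$. H\"older's inequality gives
\[
L_n(u_j,u')\ge\tfrac c2D^q-cD^{q-1}-\tfrac c4D^q-x_j .
\]
This is positive if $D>8+(8x_j/c)^{1/q}$, so $\operatorname{rad}(u_j)\le8+(8x_j/c)^{1/q}$. One of $\theta_n^\circ$ and $u_j$ beats the other. Hence
\[
\|\theta_n^\circ-u_j\|_{n,q}\le\max\{\operatorname{rad}(\theta_n^\circ),\operatorname{rad}(u_j)\}=\operatorname{rad}(u_j),
\]
and the stated bound follows. The estimator does not depend on $\delta$, so letting $\delta\to0$ gives the almost sure statement.

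\paragraph{Part (b).}
Fix $\Delta\in(0,1/2]$. For a sign $\varsigma$ and a sequence of signs $(\epsilon_j)_{j\ge1}$, which we call digits, let
\[
\theta^*=\Delta\Bigl(\varsigma,\ \sum_{j\ge1}\epsilon_j2^{-j}\Bigr).
\]
The process runs in stages $k=1,2,\dots$. With $h_k=\Delta2^{-k-1}$, stage $k$ has $\lceil h_k^{-q}/2\rceil$ rounds. Every digit starts \emph{hidden}, and stage $k$ may \emph{expose} digits of index greater than $k$. Thus the status of digits $1,\dots,k$ is final when stage $k$ begins. Define
\[
\phi_k=-\varsigma\sum_{j\le k,\ \text{hidden}}\epsilon_j2^{-j},\qquad
\mu_k=\frac\Delta2\sum_{j\le k,\ \text{exposed}}\epsilon_j2^{-j}.
\]
Throughout stage $k$, set $X_t=\frac12(\phi_k,1)$. Then $\|X_t\|_2\le1$ and
\[
\ip{X_t}{\theta^*}=\mu_k+h_k\sum_{i\ge1}\epsilon_{k+i}2^{-i}.
\]
Independently in each round, set $Y_t=\mu_k$ with probability $1-h_k^q$. Otherwise, draw $i\ge1$ with probability $2^{-i}$, expose digit $k+i$, and set $Y_t=\mu_k+h_k^{1-q}\epsilon_{k+i}$. The conditional mean of $Y_t$ is $\ip{X_t}{\theta^*}$, and the conditional $p$-th moment of $Y_t-\mu_k$ is $1$. So Assumption~\ref{ass} holds with $\nu=2$.

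The data are determined by the random exposures, the exposed digits, and the products $\varsigma\epsilon_j$ for digits that are never exposed. If the digits are i.i.d.\ uniform, this collection has the same law for both values of $\varsigma$. Hence no estimator is consistent in all these models.

It remains to bound the excitation. The numbers of exposures in different stages are independent, with means at most $1/2+h_k^q$ and bounded variances. By the strong law of large numbers, almost surely at least $k/4$ of the digits $2,\dots,k$ stay hidden, for all large $k$.

Let $v=(v_0,v_1)$ be a unit vector, and let $n$ belong to stage $k+1$. If digit $j\in\{2,\dots,k\}$ is hidden, the regressors of stages $j-1$ and $j$ differ by $(\pm2^{-j-1},0)$. One of them has $|\ip{X_t}{v}|\ge2^{-j-2}|v_0|$, and both stages have at least $\frac12(2^j/\Delta)^q$ rounds. Each stage is used for at most two values of $j$, so
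\[
\|v\|_{n,q}^q\ge\frac k{16}\Bigl(\frac{|v_0|}{4\Delta}\Bigr)^q .
\]
If $|v_0|<1/4$, then every round has $|\ip{X_t}{v}|\ge1/4$, so $\|v\|_{n,q}^q\ge4^{-q}n$. For large $k$, these two bounds give $\Lambda_n\ge k/(16(16\Delta)^q)$. Finally, $\kappa_n\le3+2\log(1+n)$ and $\log n\sim qk\log2$. Therefore $\limsup_n\kappa_n/\Lambda_n\le32q(16\Delta)^q$, which is at most $\varepsilon$ for small $\Delta$. \qed

\subsection{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}
\paragraph{Part (a).}
Suppose that $\Lambda_n>0$. The functional $(\ip{X_t}{v})_{t\le n}\mapsto v_j$ has norm at most $\Lambda_n^{-1/q}$ on a subspace of $\ell_q^n$. By the Hahn--Banach theorem, there is a deterministic $a\in\R^n$ with $\|a\|_p\le\Lambda_n^{-1/q}$ and $\sum_ta_t\ip{X_t}{v}=v_j$ for all $v$. Lemma~\ref{lem:aux}(b) gives $\E|\sum_ta_tY_t-\theta_j^*|^p\le2\nu^p\Lambda_n^{-p/q}$.

Conversely, suppose that the nondecreasing sequence $\Lambda_n$ is bounded. By compactness of the sphere and rescaling, there is $v\ne0$ such that $m_t=\ip{X_t}{v}$ satisfies $\sum_t|m_t|^q\le1/2$. In one model, let $\theta^*=0$ and $Y_t=0$ for all $t$. In another, let $\theta^*=v$ and, independently, let $Y_t=m_t/|m_t|^q$ with probability $|m_t|^q$ and $Y_t=0$ otherwise. Both models satisfy Assumption~\ref{ass} with $\nu=2$. With probability at least $1/2$, the second produces the same infinite data sequence as the first. So no estimator is consistent in both.

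\paragraph{Part (b).}
Let $X_t=t^{-1/q}$, except that $X_t=1$ on a deterministic set containing $\Theta(n^{2/p-1}/\log n)$ of the first $n$ indices. Since $1-2/q=2/p-1$, the claims about $\Sigma_n$ and $\Lambda_n$ hold. Let the $\eta_t$ be independent and symmetric, with $|\eta_t|=t^{1/p}$ with probability $1/t$ and $\eta_t=0$ otherwise.

With probability at least $1/2$, some $t\in(n/2,n]$ has $\eta_t\ne0$, and then $|X_t\eta_t|\ge(n/2)^{2/p-1}$. By Lemma~\ref{lem:aux}(e), the least squares error $|\sum_{t\le n}X_t\eta_t|/\Sigma_n$ exceeds a positive constant with probability at least $1/4$, for every $n$. \qed

\section{Auxiliary Lemmas}
We use the following standard facts.
\begin{lemma}\label{lem:aux}
Let $1<p<2$.
\begin{enumerate}
\item[(a)] (Ville's inequality.) A nonnegative supermartingale $(M_n)$ satisfies $\Pp(\sup_nM_n\ge x)\le\E M_0/x$ for every $x>0$.
\item[(b)] \citep{vbe,chatterji} Martingale differences $D_i$ satisfy $\E|\sum_{i\le k}D_i|^p\le2\sum_{i\le k}\E|D_i|^p$.
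\item[(c)] (Chow's strong law; \citealp[Theorem~2.18]{hall}.) If $D_i$ are martingale differences with $\sum_ii^{-p}\E|D_i|^p<\infty$, then $k^{-1}\sum_{i\le k}D_i\to0$ almost surely.
\item[(d)] Let $Z$ be a finite or infinite sequence of independent $N(0,1)$ variables, and let $r\in\ell_2$. The laws of $Z+r$ and $Z-r$ are equivalent \citep{kakutani}. By Pinsker's inequality, their total variation distance is at most $\|r\|_2$.
\item[(e)] (L\'evy's inequality.) Independent symmetric variables $D_i$ satisfy $\Pp(\max_{i\le k}|D_i|\ge x)\le2\,\Pp(|\sum_{i\le k}D_i|\ge x)$ for every $x>0$.
\end{enumerate}
\end{lemma}

\end{document}
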